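\documentclass[a4paper,11pt,DIV=12,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}
\setlist[enumerate]{label=\roman*),itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathbb I}
\newcommand{\Sp}{\mathbb S}
\newcommand{\tT}{\mathrm T}
\newcommand{\Geo}{\mathcal G}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\SO}{SO}

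\title{Second Order Differences on Symmetric Spaces\\
and the Problem of Closed-Form Proximal Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Second order total variation denoising of circle-valued images is efficient
because all its proximal mappings are explicit. Bergmann, Laus, Steidl and
Weinmann, who found these formulas, expected that none exist in the presence of
curvature. Intrinsic models on spheres and rotation groups have since been
treated by inner iterations or by smoothing.

We prove their expectation for three-point differences on symmetric spaces and
refute it for four-point differences. On a non-flat symmetric space, no function
which vanishes on short geodesic triples and grows at least linearly away from
them has a proximal mapping of closed form, even if integrals and solutions of
linear or first order algebraic differential equations are admitted. In contrast,
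the shrinkage formula for the mixed difference extends to all compact Lie groups.
Among complete simply connected manifolds, a mixed difference whose proximal
mapping moves the points in fixed proportions exists exactly on products of a
Euclidean space, compact Lie groups with bi-invariant metrics and round 7-spheres.
Finally, we rewrite a second order model on an arbitrary compact symmetric space,
exactly and for all data, so that every proximal step is explicit. The resulting
algorithm converges to the global minimizer if the differences of the data stay
below the injectivity radius and the weights are small. The bound on the weights
does not depend on the image size.
\end{abstract}

\section{Introduction}\label{sec:intro}

Total variation (TV) regularization \cite{ROF} preserves edges but creates
staircases, and second order differences are a standard remedy. For an image
$f=(f_i)_i$ with values in a Riemannian manifold $M$ this leads to functionals
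\[
 \frac12\sum_i d(x_i,f_i)^2+\sum_e\alpha_eD_e(x),\qquad \alpha_e>0,
\]
where each $D_e$ is an absolute first or second order difference of two, three or
four pixels. The cyclic proximal point algorithm (CPPA) \cite{Bac,Ber} applies the
proximal mappings of the summands in turn. Its cost therefore depends on whether
these mappings can be written down.

For the data term and first order differences they are given by points on
geodesics \cite{WDS}. Bergmann, Laus, Steidl and Weinmann \cite{BLSW} introduced
second order differences on the circle $\Sp^1$ and found shrinkage formulas for
their proximal mappings. These were extended to products of circles and lines in
\cite{BW}. The paper \cite{BLSW} ends by proposing the passage to higher
dimensional spheres and other manifolds, and records the belief that explicit
expressions are impossible once the sectional curvature is nonzero. Later work is
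in line with this belief. The midpoint model of \cite{BBSW} and the total
generalized variation model of \cite{BHSW} compute their second order proximal
mappings by an inner subgradient method. The intrinsic models of \cite{BFPS},
including those on Lie groups, are smoothed and minimized by gradient descent. See
also the surveys \cite{BLPS,HW}. To our knowledge, neither a formula nor an
impossibility proof has been given in this literature for any curved manifold.

In this paper we show that the answer depends on the number of points in the
difference.
\begin{enumerate}
\item On every non-flat symmetric space the belief is correct for three-point
differences, however they are defined, provided that they grow at least linearly
away from the geodesic triples. It is also correct for mixed differences of the
midpoint type (Theorem~\ref{thm:no}). This covers spheres of dimension at least
two, $\SO(3)$, and positive definite matrices with the affine invariant metric.
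\item It is false for four-point differences. On every Lie group with a
bi-invariant metric, the group version of the mixed difference has an explicit
proximal mapping for all data (Theorem~\ref{thm:group}).
\item Shrinkage formulas which, like those of \cite{BLSW}, move the points in fixed
proportions can be classified (Theorem~\ref{thm:class}). For three points they
exist only on flat manifolds. For four points, the spheres admitting them are
exactly $\Sp^1$, $\Sp^3$ and $\Sp^7$.
\item On every compact symmetric space, in particular on every sphere, auxiliary
variables remove the obstruction. The model whose second order differences are
defined by geodesic reflection has an exact splitting with explicit proximal
mappings (Theorem~\ref{thm:lift}). The CPPA for this splitting converges to the
global minimizer if the differences of the data stay below the injectivity radius
and the weights are small, independently of the number of pixels
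(Theorem~\ref{thm:conv}).
\end{enumerate}

Several of our tools come from other fields. The proof of i) uses the residue
argument of Ax and Rosenlicht \cite{Ax,Ros} within the strategy by which Nishioka
and Umemura proved the irreducibility of the first Painlev\'e equation
\cite{Nis,Ume}. The closest impossibility result that we know is due to Wang and
Lim \cite{WL}, who use differential Galois theory to exclude a closed form for the
logarithm of the Stiefel manifold. On spheres and the other standard symmetric
spaces the logarithm is explicit, so the obstruction found here is a different one.
Behind ii) is the idea of spreading the defect of a loop of rotations evenly over
its factors, known for least squares registration \cite{SLW}. The last step of iii)
is the theorem of Cartan and Schouten \cite{CS,DN,Wolf,AF}.

Section~\ref{sec:diff} fixes the class of differences. Their proximal mappings are
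studied in Section~\ref{sec:prox}, which contains i)--iii). Section~\ref{sec:cpp}
presents the splitting and the convergence proof, and
Section~\ref{sec:concl} lists what remains open.

\section{Differences of manifold-valued data}\label{sec:diff}

Let $M$ be a complete connected Riemannian manifold with distance $d$. Products
carry the product metric. For $D\colon M^k\to[0,\infty]$ and $\lambda>0$ put
\[
 \prox_{\lambda D}(f):=\argmin_{x\in M^k}\ \frac12\sum_{j=1}^k d(x_j,f_j)^2+\lambda D(x).
\]
In general this is a set. For nearby points let $s_y(x):=\exp_y(-\log_yx)$ be the
geodesic reflection. On a symmetric space $s_y$ is a global isometry. The
\emph{geodesic triples}
\[
 \Geo:=\{(\exp_y(-v),\,y,\,\exp_y v): y\in M,\ v\in T_yM\text{ small}\}
\]
form a submanifold of $M^3$ near the diagonal. Its tangent vectors are the values,
at the three points, of the Jacobi fields along the geodesic.

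An impossibility result should not depend on one particular definition of a
difference. We therefore impose only the following local conditions.

\begin{definition}\label{def:diff}
Let $Z\subset M^k$ be a submanifold containing the diagonal. A function
$D\colon M^k\to[0,\infty]$ is \emph{sharp along $Z$} if every point of the diagonal
has a neighborhood in which $D=0$ on $Z$ and $D\ge c\dist(\cdot,Z)$ for some $c>0$.
\begin{enumerate}
\item A \emph{three-point difference} is a function on $M^3$ which is sharp along
$\Geo$.
\item A \emph{parallelogram rule} is a smooth $M$-valued map $\tau$, defined near
the diagonal of $M^3$, with $\tau(x,x,z)=z$ and $\tau(x,y,x)=y$. A \emph{mixed
difference} is a function on $M^4$ which is sharp along the graph
$\{x_4=\tau(x_1,x_2,x_3)\}$ of such a rule.
\item A mixed difference is \emph{symmetric} if its rule satisfies
$\tau(x,y,z)=\tau(x,z,y)$ and $\tau(x,y,y)=s_y(x)$.
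\end{enumerate}
\end{definition}

In $\R^n$ the standard examples are $|x_1-2x_2+x_3|$ and $|-x_1+x_2+x_3-x_4|$, with
$\tau(x,y,z)=y+z-x$.

\begin{example}\label{ex:diff}
Near the diagonal, each function below is the norm of a smooth vector-valued map
which is a submersion along its zero set. Hence it is sharp along this set.
\begin{enumerate}
\item The distance from $x_2$ to the midpoint of $x_1$ and $x_3$, used in
\cite{BBSW}, is a three-point difference. So are
$|\log_{x_2}x_1+\log_{x_2}x_3|$ and
\begin{equation}\label{d2}
 d_2(x_1,x_2,x_3):=d\bigl(x_1,s_{x_2}(x_3)\bigr).
\end{equation}
\item The distance between the midpoint of $x_1,x_4$ and that of $x_2,x_3$, also
from \cite{BBSW}, is a symmetric mixed difference. Its rule is Schild's ladder,
$\tau(x,y,z)=s_c(x)$ with $c$ the midpoint of $y$ and $z$, which is used in
\cite{BHSW} as well.
\item On a Lie group with a bi-invariant metric,
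\begin{equation}\label{d11}
 d_{1,1}(x_1,x_2,x_3,x_4):=d(x_1^{-1}x_2,\,x_3^{-1}x_4)=d(x_1^{-1}x_2x_4^{-1}x_3,\,1)
\end{equation}
is a mixed difference with rule $\tau(x,y,z)=zx^{-1}y$. It is symmetric only if the
group is abelian. Differences of this kind appear in \cite{BFPS}.
\end{enumerate}
On $\Sp^1$, \eqref{d2} and \eqref{d11} are the absolute cyclic differences $d_2$
and $d_{1,1}$ of \cite{BLSW}.
\end{example}

By the tubular neighborhood theorem, every $f$ near the diagonal has a unique
nearest point $\Pi f\in Z$. It is the only nearby $x\in Z$ for which $\log_xf$ is
normal to $Z$. The next lemma is an exact penalty argument. It shows that near the
diagonal the proximal mapping sees only the zero set.

\begin{lemma}\label{lem:proj}
Let $D$ be sharp along $Z$ and $\lambda>0$. Then $\prox_{\lambda D}(f)=\{\Pi f\}$ for
all $f$ in a neighborhood of the diagonal.
\end{lemma}

\begin{proof}
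Let $f$ be so close to a point of the diagonal that $\rho:=d(f,\Pi f)<\lambda c$
and the sharpness estimate holds on the closed ball of radius $\rho$ about $f$.
The objective has the value $\rho^2/2$ at $\Pi f$. If its value at $x$ is not
larger, then $r:=d(x,f)\le\rho$ and $D(x)\ge c(\rho-r)$. Thus
\[
 0\ge\tfrac12r^2+\lambda D(x)-\tfrac12\rho^2\ge(\rho-r)\bigl(\lambda c-\tfrac12(\rho+r)\bigr).
\]
This forces $r=\rho$ and $D(x)=0$, so $x=\Pi f$.
\end{proof}

\section{Proximal mappings of second order differences}\label{sec:prox}

\subsection{Proximity of three-point and symmetric mixed differences}

We use a generous notion of formula. A function of $t$ is \emph{of closed form} on
an interval if, near some point of the interval, it extends to a meromorphic
function on a disc $U\subset\C$ which lies in the last member of a tower
\[
 \C(t)=K_0\subset K_1\subset\dots\subset K_r .
\]
Here the $K_l$ are fields of meromorphic functions on $U$, closed under $d/dt$, and
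each step has one of two types:
\begin{enumerate}[label=(\alph*)]
\item $K_{l+1}$ has transcendence degree at most one over $K_l$;
\item $K_{l+1}$ is generated over $K_l$ by a solution of a homogeneous linear
differential equation with coefficients in $K_l$ and by its derivatives.
\end{enumerate}
Type (a) admits roots of polynomials, exponentials, logarithms, trigonometric
functions and their inverses, and indefinite integrals. It also admits all
solutions of first order algebraic differential equations, such as elliptic
functions and Lambert's $W$. Type (b) admits, for instance, Bessel and
hypergeometric functions. These operations may be nested. Signs, minima and
reduction modulo $2\pi$, as they occur in \cite{BLSW}, disappear on a subinterval.

\begin{lemma}\label{lem:transc}
Let $\omega,w\in\C\setminus\{0\}$ and $b\in\C\setminus\{0,\pm1\}$. Let $s,\theta$ be
holomorphic functions of $t$ on a disc $U$ with $\cosh(\omega\theta)\ne0$ and
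\begin{equation}\label{system}
 \sinh(\omega\theta)=b\sinh(\omega s),\qquad t=s+\frac2w\,\theta R,\qquad
 R:=\frac{b\cosh(\omega s)}{\cosh(\omega\theta)} .
\end{equation}
Then $s$ lies in no tower of the above kind.
\end{lemma}

\begin{proof}
By \eqref{system} neither $s$ nor $\theta$ is constant. Put $y:=e^{\omega s}$ and
$z:=e^{\omega\theta}$, so that
\begin{equation}\label{curve}
 z^2-b(y-y^{-1})z-1=0 .
\end{equation}
Differentiating \eqref{system} gives $\theta'=Rs'$, $R'=Ss'$ and
\begin{equation}\label{ode}
 \frac1{s'}=1+\frac2w(R^2+\theta S),\qquad
 S:=\omega(1-b^2)\frac{\sinh(\omega\theta)}{\cosh^3(\omega\theta)} .
\end{equation}
Both $R$ and $S$ are nonzero elements of $\C(y,z)$. Let $K\supset\C(t)$ be any
differential field of meromorphic functions on $U$. By \eqref{ode} the field
$L:=K(s,\theta,y,z)$ is closed under differentiation. Write $\td(K)$ for its
transcendence degree over $K$. As $L$ is algebraic over $K(y,\theta)$, we have
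$\td(K)\le2$.

\emph{1. If $y$ is algebraic over $K$, then $\td(K)=0$.} In this case $z$, $R$, $S$
and $s'=y'/(\omega y)$ are algebraic over $K$. By \eqref{ode} so is $\theta$, and by
\eqref{system} so is $s$.

\emph{2. The value $\td(K)=1$ does not occur.} Suppose that it does. Then $L/K$ is
a function field in one variable, and $y$ is transcendental over $K$ by step~1. Let
$\partial$ be a nonzero derivation of $L$ vanishing on $K$. Such derivations form a
one-dimensional space over $L$. The commutator of $\partial$ and $d/dt$ is one of
them, so there is $g\in L$ with $(\partial u)'=\partial(u')-g\,\partial u$ for all
$u\in L$. Set
\[
 \eta_1:=\frac{\partial y}{y}-\omega\,\partial s,\qquad
 \eta_2:=\frac{\partial z}{z}-\omega\,\partial\theta .
\]
Then $\eta_1'=\partial(y'/y-\omega s')-g\eta_1=-g\eta_1$, and likewise
$\eta_2'=-g\eta_2$. Hence $c_1\eta_1+c_2\eta_2=0$ for some
$(c_1,c_2)\in\C^2\setminus\{0\}$. In terms of differentials of $L/K$,
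\[
 c_1\frac{dy}{y}+c_2\frac{dz}{z}=\omega\,d(c_1s+c_2\theta).
\]
Exact differentials have no residues. Therefore $c_1\ord_Py+c_2\ord_Pz=0$ at every
place $P$ of $L/K$.

The discriminant of the quadratic \eqref{curve} is
$y^{-2}\bigl(b^2y^4+(4-2b^2)y^2+b^2\bigr)$. It has four simple zeros because
$b^2\ne0,1$, so the quadratic is irreducible over $K(y)$. In $K((y))$ it has one
root of order $1$ and one of order $-1$. Thus $K(y,z)$ has places with
$(\ord y,\ord z)=(1,1)$ and $(1,-1)$. Extending them to $L$ we get
$c_1+c_2=c_1-c_2=0$, a contradiction.

\emph{3. We have $\td(\C(t))=2$.} Otherwise $s$ and $e^{\omega s}$ would both be
algebraic over $\C(t)$ by step~2, hence algebraically dependent over $\C$. This is
impossible for nonconstant $s$.

\emph{4. The value $2$ persists along a tower.} A step of type (a) lowers $\td$ by
at most one, so by step~2 it does not lower it at all.

Consider a step of type (b) over a field $K$ with $\td(K)=2$. After shrinking $U$,
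the equation has a fundamental system of holomorphic solutions. It generates a
Picard--Vessiot extension $E/K$ containing the new field, and it suffices to
exclude $\td(E)=0$. We use the Galois correspondence \cite[Chapter~1]{PS}. The
Galois group $\Gamma$ of $E/K$ is a complex linear algebraic group. For a closed
subgroup $H$, the fixed field $E^H$ is a differential field over which $E$ has
transcendence degree $\dim H$. If $H$ is connected, $E^H$ is algebraically closed in
$E$. The fixed field of the identity component $\Gamma^\circ$ is algebraic over $K$.

Assume $\td(E)=0$, and let $Q$ be the monic minimal polynomial of $y$ over $E$. Let
$H\subset\Gamma$ be closed, connected and one-dimensional. Then $\td(E^H)\le1$, so
$\td(E^H)=0$ by step~2. Hence $Q$ divides a nonzero polynomial over $E^H$. Its
coefficients are thus algebraic over $E^H$, and so they are fixed by $H$. Such
subgroups $H$ generate $\Gamma^\circ$, since a connected complex linear algebraic
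group is generated by tori and unipotent one-parameter subgroups. So the
coefficients of $Q$ are algebraic over $K$, and the same holds for $y$. By step~1
this contradicts $\td(K)=2$.

We conclude that $\td(K_r)=2$ for every tower. If $s\in K_r$, then
$\theta=w(t-s)/(2R)$ lies in $K_r(y,z)$ and $\td(K_r)\le1$. Hence $s\notin K_r$.
\end{proof}

Every non-flat symmetric space contains a totally geodesic surface of constant
nonzero curvature. Indeed, a restricted root and an associated root vector in the
tangent space span a Lie triple system of this kind; see \cite{Hel}. The following
theorem therefore applies to all these spaces.

\begin{theorem}\label{thm:no}
Let $M$ contain a totally geodesic surface $\Sigma$ of constant curvature
$\kappa\ne0$. Let $o\in\Sigma$, let $e_1,e_2\in T_o\Sigma$ be orthonormal, and put
\[
 f_1:=\exp_o(-ae_1),\qquad f_2:=\exp_o(te_2),\qquad f_3:=\exp_o(ae_1).
\]
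Let $D$ be a three-point difference and $f=(f_1,f_2,f_3)$, or let $D$ be a
symmetric mixed difference and $f=(f_1,f_2,f_2,f_3)$. For every $\lambda>0$ there is
$a_0>0$ with the following property. For $0<a<a_0$ and $|t|<a_0$, the set
$\prox_{\lambda D}(f)$ is a single point, its second component is
$\exp_o(s(t)e_2)$, and for each such $a$ the function $s$ is not of closed form on
any interval.
\end{theorem}

The data are affine in $t$ in normal coordinates, and $s(t)$ is a normal coordinate
of the result. So no closed formula describes $\prox_{\lambda D}$ in normal
coordinates, or in any coordinates related to these by closed formulas.

\begin{proof}
By Lemma~\ref{lem:proj} we have to compute a projection. In the mixed case the
exchange of $x_2$ and $x_3$ preserves both the graph of $\tau$ and the data. The
projection is unique, so it satisfies $x_2=x_3$. The points of the graph with
$x_2=x_3$ are those with $(x_1,x_2,x_4)\in\Geo$. In both cases we must therefore
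minimize
\begin{equation}\label{regress}
 d(x_1,f_1)^2+w\,d(x_2,f_2)^2+d(x_3,f_3)^2\quad\text{over }(x_1,x_2,x_3)\in\Geo,
\end{equation}
with $w=1$ or $w=2$. This is a projection for a weighted product metric.

Let $x$ solve \eqref{regress} among the geodesic triples of $\Sigma$. Then
$\log_xf$ is tangent to $\Sigma^3$ and orthogonal to the values of all Jacobi fields
of $\Sigma$. As $\Sigma$ is totally geodesic, the part tangent to $\Sigma$ of a
Jacobi field of $M$ is a Jacobi field of $\Sigma$. Hence $\log_xf$ is normal to
$\Geo$, and $x$ solves the problem in $M$.

Let $\varrho$ be the local reflection of $\Sigma$ in the geodesic
$\zeta(s):=\exp_o(se_2)$. Problem \eqref{regress} is invariant under
$(x_1,x_2,x_3)\mapsto(\varrho x_3,\varrho x_2,\varrho x_1)$. By uniqueness,
$x_2=\zeta(s)$ for some $s$, and $x_1,x_3$ are mirror images on the geodesic which
meets $\zeta$ orthogonally at $\zeta(s)$. Every such pair gives a geodesic triple,
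so the best pair consists of the feet of the perpendiculars from $f_1$ and $f_3$.
Let $\theta$ be the signed length of these perpendiculars.

On the unit sphere we may take $f_3=(\cos a,\sin a,0)$ and
$\zeta(s)=(\cos s,0,\sin s)$. The geodesic in question has the unit normal
$\zeta'(s)$, whence $\sin\theta=\cos a\sin s$. The same computation on the
hyperboloid, followed by scaling, gives in general
\[
 \sinh(\omega\theta)=b\sinh(\omega s),\qquad
 \omega:=\sqrt{-\kappa},\quad b:=\cosh(\omega a)\notin\{0,\pm1\}.
\]
Thus $s$ is a critical point of $w(s-t)^2+2\theta(s)^2$, that is,
$t=s+\frac2w\theta\,\frac{d\theta}{ds}$. This is \eqref{system}. The right-hand side
is analytic and has positive derivative for small $a$ and $s$. So $s$ and $\theta$
are analytic in $t$, and Lemma~\ref{lem:transc} applies near every point.
\end{proof}

\subsection{Proximity of differences in which each variable occurs once}

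The mixed difference \eqref{d11} escapes Theorem~\ref{thm:no}, since on a
non-abelian group it is not symmetric. It has the following property instead.

Let $X_1,\dots,X_k$ be complete connected Riemannian manifolds. We call
$D\colon X_1\times\dots\times X_k\to[0,\infty)$ a \emph{separate distance} if, for
each $j$ and all values of the other variables, $x_j\mapsto D(x)$ is the distance to
a nonempty closed subset of $X_j$. This subset may depend on the other variables. A
\emph{move of length $m\le D(x)$ in the variable $j$} shifts $x_j$ by the distance
$m$ along a shortest geodesic to the subset. It lowers $D$ by exactly $m$.

\begin{lemma}\label{lem:shrink}
Let $D$ be a separate distance in $k$ variables, $p\in\{1,2\}$, and
\[
 m:=\min\Bigl\{\lambda,\frac{D(f)}k\Bigr\}\quad\text{if }p=1,\qquad
 m:=\frac{\lambda D(f)}{1+k\lambda}\quad\text{if }p=2 .
\]
Then $\prox_{\lambda D^p/p}(f)$ consists of all $x$ with
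\begin{equation}\label{equal}
 d(x_j,f_j)=m\quad(j=1,\dots,k),\qquad D(x)=D(f)-km .
\end{equation}
Such a point is obtained from $f$ by successive moves of length $m$ in the
variables $1,\dots,k$.
\end{lemma}

\begin{proof}
Let $r$ be the mean of the numbers $d(x_j,f_j)$. Since $D$ is $1$-Lipschitz in each
variable, the objective at $x$ is at least
\[
 \frac k2r^2+\frac\lambda p\max\{D(f)-kr,0\}^p .
\]
This function of $r\ge0$ is strictly convex and minimal at $r=m$. The objective
equals its minimum value exactly if \eqref{equal} holds. As $km\le D(f)$, the $k$
moves can be carried out, and they lead to \eqref{equal}.
\end{proof}

\begin{theorem}\label{thm:group}
Let $M$ be a connected Lie group with a bi-invariant metric,
$\varepsilon\in\{\pm1\}^k$ and
$D(x):=d(x_1^{\varepsilon_1}\cdots x_k^{\varepsilon_k},1)$. For $f\in M^k$ put
$P_0:=1$ and $P_j:=f_1^{\varepsilon_1}\cdots f_j^{\varepsilon_j}$, and let $p$ and
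$m$ be as in Lemma~\ref{lem:shrink}. Then the elements of
$\prox_{\lambda D^p/p}(f)$ are given by
\begin{equation}\label{formula}
 \hat x_j^{\,\varepsilon_j}=P_{j-1}^{-1}\exp(-m\nu)\,P_j,\qquad j=1,\dots,k,
\end{equation}
where $\nu$ runs through the unit vectors of the Lie algebra with
$\exp(D(f)\nu)=P_k$.
\end{theorem}

\begin{proof}
Translations and inversion are isometries. So the product is an isometric function
of each variable, and $D$ is a separate distance. The points \eqref{formula}
satisfy $d(\hat x_j,f_j)=m$, and their product telescopes to
$\exp((D(f)-km)\nu)$. Hence they fulfill \eqref{equal}.

Conversely, let $x$ fulfill \eqref{equal} and put
$W_j:=x_1^{\varepsilon_1}\cdots x_j^{\varepsilon_j}P_j^{-1}P_k$. Then $W_0=P_k$,
$d(W_{j-1},W_j)=m$ and $d(W_k,1)=D(f)-km$. These lengths add up to $d(P_k,1)$. So
the $W_j$ lie on one shortest geodesic from $P_k$ to $1$, that is,
$W_j=\exp(-jm\nu)P_k$ for an admissible $\nu$. Solving for $x_j$ gives
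\eqref{formula}.
\end{proof}

For $d_{1,1}$ on $\SO(3)$ or $\Sp^3$, formula \eqref{formula} needs one logarithm,
one exponential and a few quaternion products. On $\Sp^1$ it is the shrinkage
formula for $d_{1,1}$ in \cite{BLSW}, including its two values at $D(f)=\pi$.

\begin{example}
Four points also suffice for second derivatives along a line. For a signal
$x\in M^N$, $N\ge5$, with values in such a group consider
\[
 \sum_{i=1}^{N-3}d_{1,1}(x_i,x_{i+1},x_{i+2},x_{i+3})
 +\sum_{i=1}^{N-4}d_{1,1}(x_i,x_{i+1},x_{i+3},x_{i+4}).
\]
The summands compare the increments $x_i^{-1}x_{i+1}$ at index distance two and
three. So the sum vanishes exactly if all increments agree, that is, if $x$ samples
a geodesic uniformly. This is a second order TV regularizer on a curved manifold,
without auxiliary variables, in which each summand has the proximal mapping
\eqref{formula}.
\end{example}

\subsection{Manifolds with shrinkage formulas}

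We say that a difference $D$ on $M^k$ has a \emph{proportional} proximal mapping if
there are $\lambda>0$ and $w\in(0,\infty)^k$ such that, for all $f$ near the
diagonal, the displacements $(d(\hat x_j,f_j))_j$ of
$\hat x\in\prox_{\lambda D}(f)$ form a multiple of $w$. The formulas of \cite{BLSW}
have this property, with $w=(1,2,1)$ and $w=(1,1,1,1)$. In the next theorem $M$ is
not assumed to be symmetric, and no invariance is required of $D$.

\begin{theorem}\label{thm:class}
Let $M$ be a complete connected Riemannian manifold.
\begin{enumerate}
\item A three-point difference on $M$ has a proportional proximal mapping if and
only if $M$ is flat.
\item If some mixed difference on $M$ has a proportional proximal mapping, then the
universal cover of $M$ is a product of a Euclidean space, compact simple Lie groups
with bi-invariant metrics, and round $7$-spheres.
\item Each such product carries a mixed difference which is a separate distance.
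Its proximal mapping is proportional and is given by Lemma~\ref{lem:shrink} for all
data.
\end{enumerate}
In particular, $\Sp^n$ carries a mixed difference with a proportional proximal
mapping if and only if $n\in\{1,3,7\}$.
\end{theorem}

\begin{proof}
If $\xi$ is a small normal vector of the zero set $Z$ at a point $x$ near the
diagonal, then $\prox_{\lambda D}(\exp_x\xi)=\{x\}$ by Lemma~\ref{lem:proj}. So
proportionality means that $(|\xi_j|)_j$ is a multiple of $w$ for all normal
vectors at such points.

i) In the flat case the normal vectors are $(e,-2e,e)$. In general let $\gamma$ be a
unit speed geodesic and $x=(\gamma(-h),\gamma(0),\gamma(h))$. We work in a parallel
frame along $\gamma$ and write $\mathcal R:=R(\cdot,\gamma')\gamma'$ for the
curvature operator at $\gamma(0)$. Since $\Geo$ is a graph over $(x_2,x_3)$, for
each unit vector $e$ there is a normal vector $\xi$ with $\xi_1=e$. The Jacobi
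fields with $(J(0),J'(0))=(0,u)$ and $(u,0)$ satisfy, respectively,
\[
 J(\pm h)=\pm h\bigl(I-\tfrac{h^2}6\mathcal R\bigr)u+O(h^4),\qquad
 J(\pm h)=\bigl(I-\tfrac{h^2}2\mathcal R\bigr)u+O(h^3).
\]
Orthogonality to the first family gives $\xi_3=e+O(h^3)$. The second then gives
$\xi_2=-(2I-h^2\mathcal R)e+O(h^3)$. Hence
\[
 |\xi_2|/|\xi_1|=2-h^2\langle\mathcal Re,e\rangle+O(h^3).
\]
If this is independent of $h$ for all $\gamma$ and $e$, then all sectional
curvatures vanish.

ii) Let $A_j$ be the differential of $\tau$ in its $j$-th variable. The normal
vectors of the graph are $(-A_1^\tT\xi,-A_2^\tT\xi,-A_3^\tT\xi,\xi)$, so
$|A_j^\tT\xi|=(w_j/w_4)|\xi|$. On the diagonal $A_2=A_3=I$. Thus $w_2=w_3=w_4$, and
$A_2,A_3$ are linear isometries everywhere near the diagonal.

Fix $o\in M$ and $v\in T_oM$. For small $t$ the maps
$z\mapsto\tau(o,\exp_o(tv),z)$ are local isometries near $o$, and for $t=0$ we get
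the identity. Their derivative $X_v(z):=A_2(o,o,z)v$ is therefore a Killing field.
If $v$ runs through an orthonormal basis, these fields form an orthonormal frame.

A manifold with local orthonormal Killing frames is locally symmetric
\cite[Theorem~3.6]{DN}. So the universal cover is a symmetric space. On it the local
Killing fields extend globally, and they stay orthonormal by analyticity.
Declaring this frame $(X_i)_i$ parallel defines a flat metric connection. Its
torsion $-\langle[X_i,X_j],X_l\rangle$ is totally skew because the $X_i$ are Killing
fields. The theorem of Cartan and Schouten states that a complete simply connected
manifold with such a connection is a product of the asserted form; see
\cite{CS,Wolf} or \cite[Proposition~2.2 and Theorem~2.2]{AF}.

iii) Identify each $7$-sphere, up to scale, with the unit octonions, and regard the
Euclidean factor as a group. Put $\tau(x,y,z):=z(x^{-1}y)$ in every factor. The
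identity $x(x^{-1}y)=y$ also holds for octonions, so $\tau$ is a parallelogram rule.
Left and right multiplications and inversion are isometries in every factor, so
$\tau$ is an isometry in each variable. Hence $D(x):=d(x_4,\tau(x_1,x_2,x_3))$ is a
separate distance. It is sharp, since it dominates the distance to the graph.

For the last claim, note that $\Sp^1$ is a group. For $n\ge2$ the sphere $\Sp^n$ is
simply connected and irreducible, and it is a Lie group only for $n=3$.
\end{proof}

\section{Cyclic proximal point method}\label{sec:cpp}

Theorems~\ref{thm:no} and~\ref{thm:class} concern proximal mappings in the pixel
values themselves. We now show that a change of variables avoids both obstructions.

Let $M$ be a compact symmetric space, $o\in M$ and $\sigma:=s_o$. Fix a compact
connected Lie group $G$ with a bi-invariant metric, acting on $M$ by isometries,
such that $g\mapsto go$ is a Riemannian submersion onto $M$. The identity component
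of the isometry group carries such a metric \cite{Hel}. For $\Sp^n$ this is
$\SO(n+1)$ with $|X|^2=\frac12\operatorname{tr}X^\tT X$. If $M$ is itself a group with
a bi-invariant metric, we take $G=M$, acting by left multiplication, and $o=1$. In
all cases $s_{go}=g\sigma g^{-1}$.

\subsection{An exact splitting}

Let $\I$ be a finite set of pixels and $f\in M^\I$. We consider
\begin{equation}\label{J}
 J(x):=\frac12\sum_{i\in\I}d(x_i,f_i)^2+\sum_e\alpha_eD_e(x),\qquad\alpha_e>0 .
\end{equation}
Each of the finitely many terms $D_e$ has the form $d(x_a,x_b)$ or
$d_2(x_a,x_b,x_c)$ or, if $M$ is a group, $d_{1,1}(x_a,x_b,x_c,x_l)$, with distinct
indices. This includes signals, images and volumes. For $M=\Sp^1$ it includes the
functionals of \cite{BLSW}.

We give each pixel two variables $g_i,h_i\in G$ and set $x_i=g_io$. The middle pixel
enters $d_2(x_a,x_b,x_c)=d(g_ao,\,g_b\sigma g_b^{-1}g_co)$ twice. We replace one
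occurrence by $h_b$:
\begin{equation}\label{Dhat}
 \hat D_e(g,h):=d(g_ao,\ g_b\sigma h_b^{-1}g_co)=d(h_b\sigma g_b^{-1}g_ao,\ g_co).
\end{equation}
For the other terms put $\hat D_e(g,h):=D_e(go)$. Let $c_i$ be the total weight of
the terms $d_2$ with middle index $i$, and define
\begin{equation}\label{Jhat}
 \hat J(g,h):=\sum_{i\in\I}\Bigl(\frac12d(g_io,f_i)^2+\frac14d(g_i,h_i)^2
 +c_i\,d(g_i,h_i)\Bigr)+\sum_e\alpha_e\hat D_e(g,h).
\end{equation}

\begin{theorem}\label{thm:lift}
For all data and all weights the following holds.
\begin{enumerate}
\item $\hat J(g,h)\ge J(go)$, with equality exactly if $h=g$. So the minimizers of
$\hat J$ are the pairs $(g,g)$ for which $go$ minimizes $J$.
\item Each summand of $\hat J$ is a multiple of a separate distance or of its
square. A value of its proximal mapping is obtained by at most four explicit
multiplications in $G$, with the lengths given in Lemma~\ref{lem:shrink}.
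\end{enumerate}
\end{theorem}

\begin{proof}
We start with ii). Right translations of $G$ are isometries, so $g\mapsto gp$ is a
Riemannian submersion for every $p\in M$. Consequently $d(gp,q)$ is the distance
from $g$ to $\{g'\in G:g'p=q\}$. A shortest geodesic to this set is the horizontal
lift of a shortest geodesic from $gp$ to $q$. The move of length $m$ is thus
\begin{equation}\label{move}
 g\leftarrow\exp(mX)\,g,
\end{equation}
where $X$ is the element of the Lie algebra which is orthogonal to the isotropy
algebra of $gp$ and whose vector field at $gp$ is the unit direction towards $q$.

The first expression in \eqref{Dhat} has the form $d(gp,q)$ as a function of $g_a$
and of $g_b$. The second has this form as a function of $h_b$ and of $g_c$. The
same is true of the data terms and the first order terms. The terms $d(g_i,h_i)$
and $d_{1,1}$ are covered by Theorem~\ref{thm:group}. This proves ii).

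In particular \eqref{Dhat} is $1$-Lipschitz in $h_b$, so
$\hat D_e(g,h)+d(g_b,h_b)\ge D_e(go)$. Summation gives
$\hat J(g,h)\ge J(go)+\frac14\sum_id(g_i,h_i)^2$. Since $\hat J(g,g)=J(go)$, we
obtain i).
\end{proof}

\begin{example}
On $\Sp^n$ we have $\sigma=2oo^\tT-I$. Let $\Rot(u,v)$ be the rotation in a plane
containing $u$ and $v$ which moves $u$ by the angle
$m:=\min\{\lambda\alpha_e,\hat D_e/4\}$ towards $v$. With $m$ computed once, the exact
proximal step for $\lambda\alpha_e\hat D_e$ consists of the following updates, read
row by row:
\begin{align*}
 g_a&\leftarrow\Rot(g_ao,\ g_b\sigma h_b^\tT g_co)\,g_a,&
 g_b&\leftarrow\Rot(g_b\sigma h_b^\tT g_co,\ g_ao)\,g_b,\\
 h_b&\leftarrow\Rot(h_b\sigma g_b^\tT g_ao,\ g_co)\,h_b,&
 g_c&\leftarrow\Rot(g_co,\ h_b\sigma g_b^\tT g_ao)\,g_c .
\end{align*}
\end{example}

\begin{remark}\label{rem:mixed}
Theorem~\ref{thm:lift} and its proof remain valid if some pixels have no data term.
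One such pixel $y$ per cell realizes the term
$\min_y\{d_2(x_1,y,x_4)+d_2(x_2,y,x_3)\}$ on any compact symmetric space. It equals
$d_{1,1}$ on $\Sp^1$, and it vanishes exactly if the two diagonals have a common
midpoint, like the mixed difference of \cite{BBSW}. The convergence result below
requires a data term at every pixel.
\end{remark}

\paragraph{Algorithm 1.}
Choose $g_i=h_i$ with $g_io=f_i$. In cycle $k=0,1,\dots$ apply the proximal steps of
Theorem~\ref{thm:lift} with parameter $\lambda_k$. Treat first the terms
$\frac12d(g_io,f_i)^2$, then the terms $\frac14d(g_i,h_i)^2$, and then the remaining
summands of \eqref{Jhat} in any order. Let $x^{(k)}:=(g_io)_i$ be the image at the
start of cycle $k$.

\subsection{Convergence}

Let $A$ be the maximum over $i\in\I$ of the total weight of the terms $D_e$ which
involve pixel $i$. Let $\inj M$ be the injectivity radius, which is $\pi$ for the
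unit spheres. The convergence theory of \cite{Bac,BBSW} is set in Hadamard spaces
and does not apply to compact $M$. We follow the usual scheme for incremental
proximal methods \cite{Ber,Bac}, after confining the iterates to a set on which the
quadratic terms outweigh the non-convexity of the differences.

\begin{theorem}\label{thm:conv}
For $0\le\delta<\inj M$ and $\Lambda>0$ there is $A_0>0$, depending only on $M$,
$G$, $\delta$ and $\Lambda$, with the following property. Assume that
\[
 \max_eD_e(f)\le\delta,\qquad A\le A_0,\qquad
 0<\lambda_k\le\Lambda,\quad\lambda_k\to0,\quad\sum_k\lambda_k=\infty .
\]
Then the functional \eqref{J} has a unique global minimizer, and the sequence
$x^{(k)}$ of Algorithm~1 converges to it.
\end{theorem}

\begin{proof}
\emph{1. Passage to a quotient.} The stabilizer $G_o$ commutes with $\sigma$. So all
summands of $\hat J$ are invariant under $(g_i,h_i)\mapsto(g_i\ell,h_i\ell)$,
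$\ell\in G_o$. They descend to $X^\I$, where $X:=(G\times G)/G_o$ has the quotient
metric. A proximal point of an invariant function is nearest to the argument within
its orbit, and it projects to a proximal point in the quotient. We may therefore
study the iterates $u^{(k)}\in X^\I$.

The quadratic terms of pixel $i$ are $q_i^1=\frac12\dist(\cdot,S_i^1)^2$ and
$q_i^2=\frac12\dist(\cdot,S^2)^2$, with the submanifolds $S_i^1:=\{go=f_i\}$ and
$S^2:=\{g=h\}$ of $X$. These meet only in the initial point $\bar u_i:=u_i^{(0)}$.
Their tangent spaces there meet only in $0$, because in $G\times G$ they meet in
the tangent space of the $G_o$-orbit. Let $Q_1,Q_2$ be the orthogonal projections
onto the two normal spaces at $\bar u_i$. They are the Hessians of $q_i^1,q_i^2$ at
$\bar u_i$, and $Q_1+Q_2\ge2\mu I$ for some $\mu\in(0,1]$. Left multiplication by $G$
maps these configurations isometrically onto each other. Hence $\mu$ and the
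constants $r,C$ below depend neither on $i$ nor on $f$.

Choose $r>0$ with $\delta+8r<\inj M$ and $4r<\inj G$, and so small that the closed
ball $B_i$ of radius $2r$ about $\bar u_i$ has the following properties. It is
geodesically convex, the squared distances to its points are smooth and convex on
it, the functions $q_i^1,q_i^2$ are smooth on it, and their sum has Hessian at least
$\mu$. Put $B:=\prod_iB_i$.

\emph{2. The iterates stay in $B$.} Let $\lambda\le\Lambda$ and
$\vartheta:=\lambda/(1+\lambda)$. By Lemma~\ref{lem:shrink}, the proximal mapping of
$\lambda q_i^j$ near $\bar u_i$ is $p_j(u)=\exp_u(-\vartheta\nabla q_i^j(u))$. In
normal coordinates at $\bar u_i$,
\[
 p_j(u)=(I-\vartheta Q_j)u+O(\vartheta|u|^2),\qquad\text{uniformly in }\vartheta\in[0,1].
\]
For $v:=(I-\vartheta Q_1)u$ we have $|Q_2u|\le|Q_2v|+|Q_1u|$, and therefore
\[
 |(I-\vartheta Q_2)v|^2\le|u|^2-\vartheta\bigl(|Q_1u|^2+|Q_2v|^2\bigr)
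 \le|u|^2-\frac\vartheta3\bigl(|Q_1u|^2+|Q_2u|^2\bigr)
 \le\Bigl(1-\frac{\mu\vartheta}3\Bigr)^2|u|^2 .
\]
After decreasing $r$, we get $|p_1(u)|\le2r$ and
$|p_2(p_1(u))|\le(1-\mu\vartheta/4)r$ whenever $|u|\le r$.

A non-quadratic term of weight $\alpha$ moves each of its variables by at most
$\lambda\alpha$. The weights of these terms at pixel $i$ add up to at most
$A+c_i\le2A$. So the rest of the cycle moves $u_i$ by at most $4\lambda A$. If
\begin{equation}\label{A1}
 A\le\frac{\mu r}{16(1+\Lambda)},
\end{equation}
this is at most $\mu\vartheta r/4$. By induction $d(u_i^{(k)},\bar u_i)\le r$ for all
$k$, and all intermediate iterates lie in $B$.

\emph{3. The minimizers lie in $B$.} Minimizers of $J$ exist by compactness. By
\eqref{Dhat}, each $D_e$ is $2$-Lipschitz in each pixel. Moving one pixel of a
minimizer $x$ towards $f_i$ thus shows $d(x_i,f_i)\le2A$. Let $y\in X^\I$ be the
corresponding minimizer of $\hat J$ from Theorem~\ref{thm:lift}. Then
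$d(y_i,\bar u_i)\le2\sqrt2A\le r$ by \eqref{A1}.

\emph{4. The non-quadratic terms are almost convex on $B$.} On $B$ we have
$\hat D_e\le\delta+8r<\inj M$ and $d(g_i,h_i)\le4r<\inj G$. So each of these
functions equals $|V|$ with $V=\log_\Phi\Psi$. Here $\Phi,\Psi$ are smooth maps of at
most four group variables, and $V$ is smooth near the compact set defined by the
respective bound. Let $\gamma$ be a geodesic in these variables which stays in that
set. In a parallel frame along $\Phi\circ\gamma$ we then have
$|V''|\le C|\gamma'|^2$, with one constant $C$ for the finitely many types of terms.
Since $|V|=\max_{|\xi|=1}\langle\xi,V\rangle$, the function
$|V(t)|+\frac C2|\gamma'|^2t^2$ is convex.

Geodesics in $B$ lift horizontally to geodesics of $(G\times G)^\I$. Let $\psi$ be a
non-quadratic summand with weight $\alpha$ and pixel set $\I_\psi$, and let
$\gamma\colon[0,1]\to B$ be the geodesic from a point $v$ to $y$. We obtain
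\begin{equation}\label{weak}
 (\psi\circ\gamma)'(0+)\le\psi(y)-\psi(v)+\frac{C\alpha}2\sum_{i\in\I_\psi}d(v_i,y_i)^2 .
\end{equation}

\emph{5. One cycle.} Let $v\in\prox_{\lambda\psi}(u)$ be one step of cycle $k$, for
any summand $\psi$ and $\lambda=\lambda_k$. Let $\gamma$ again join $v$ to $y$.
Minimality of $v$ along $\gamma$ gives
$\langle\log_vu,\log_vy\rangle\le\lambda(\psi\circ\gamma)'(0+)$. Convexity of
$d(\cdot,y)^2$ gives $d(u,y)^2\ge d(v,y)^2-2\langle\log_vu,\log_vy\rangle$. Together,
\[
 d(v,y)^2\le d(u,y)^2+2\lambda\,(\psi\circ\gamma)'(0+).
\]
For quadratic terms the derivative equals $\langle\nabla\psi(v),\log_vy\rangle$. For
the others we bound it by \eqref{weak}. These expressions are Lipschitz in $v\in B$,
and $d(v,u^{(k)})=O(\lambda_k)$. So we may replace $v$ by $u^{(k)}$ in them at the
cost $O(\lambda_k)$. Put $E_k:=d(u^{(k)},y)^2$. Summing over the cycle and using the
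Hessian bound for $q_i^1+q_i^2$, we arrive at
\[
 E_{k+1}\le E_k+2\lambda_k\Bigl(\hat J(y)-\hat J(u^{(k)})
 -\Bigl(\frac\mu2-CA\Bigr)E_k\Bigr)+C'\lambda_k^2 ,
\]
where $C'$ may depend on the problem but not on $k$.

Let $A_0$ be the smaller of $\mu/(4C)$ and the bound in \eqref{A1}. As $y$ minimizes
$\hat J$, we get $E_{k+1}\le(1-\mu\lambda_k/2)E_k+C'\lambda_k^2$. For any $\eta>0$ and
all large $k$ this implies $E_{k+1}-\eta\le(1-\mu\lambda_k/2)(E_k-\eta)$. Since
$\sum_k\lambda_k=\infty$, it follows that $\limsup_kE_k\le\eta$. Hence
$u^{(k)}\to y$ and $x^{(k)}\to x$. The minimizer $x$ was arbitrary, so it is unique.
\end{proof}

\section{Conclusions}\label{sec:concl}

The question raised at the end of \cite{BLSW} has two answers. On non-flat
symmetric spaces, three-point differences and symmetric mixed differences have no
proximal mappings of closed form. Yet on compact symmetric spaces second order
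denoising does not need these mappings, because the model \eqref{J} splits exactly
into terms which are all handled by one shrinkage formula.

Some questions remain. We have no comparable splitting for symmetric spaces of
noncompact type, such as the positive definite matrices, where
Theorem~\ref{thm:class} excludes proportional formulas in the pixel values.
Theorem~\ref{thm:no} does not cover squared differences, which are not sharp. We do
not know whether a non-symmetric mixed difference on $\Sp^2$ can be rotation
invariant and have a proximal mapping of closed form, which could not be
proportional. Finally, Theorem~\ref{thm:conv} needs small weights, and we have not
compared Algorithm~1 numerically with the inexact methods in use.

\end{document}
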